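# Optimal Valuations of Parametric LTL on Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula of parametric LTL (pLTL) leaves its time bounds open as variables. On a finite Markov chain, it determines the set of valuations under which it holds with probability at least $p$. In the monotone fragment pLTL$_\Diamond$, this set is described by its finitely many minimal elements, the optimal valuations. We ask how large this description is, and how hard it is to tell two such sets apart. Optimal valuations are at most doubly exponential in the input size for qualitative thresholds, and at most triply exponential for rational ones. Both growth rates occur. For the smaller fragment pLTL(F,X), with the number of variables unrestricted, it is EXPSPACE-complete to decide whether some valuation yields probability exactly $p$, and whether two chains have the same valuation set at a given threshold. Whether two chains have the same valuation sets at all thresholds is undecidable, already for a fixed pLTL(F,X)-formula with one variable.

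## 1 Introduction

The probability that a finite Markov chain (MC) satisfies an LTL formula can be compared with a rational threshold in polynomial space [7]. In parametric LTL [1], deadlines may be variables, as in $\Box\Diamond_{\le x}\,a$, and this probability becomes a function of the valuation. Chakraborty and Katoen [5] introduced the valuation set $V_{\prec p}(\varphi)$, which collects the valuations where the probability is $\prec p$. They showed that emptiness of $V_{>0}(\varphi)$ is undecidable in general. They then turned to the monotone fragment pLTL$_\Diamond$ and its sub-logic pLTL(F,X), for which they classified non-emptiness of $V_{>0}(\varphi)$ as PSPACE-complete and NP-complete, respectively. Thresholds $0<p<1$ were treated for reachability and Büchi properties.

In these fragments, a longer deadline never lowers the probability. The set $V_{\ge p}(\varphi)$ is therefore represented by its minimal elements, which are the best combinations of deadlines that the chain can offer with confidence $p$. This paper asks how large these *optimal valuations* can be. Two decision problems depend on the answer. Does some valuation meet the threshold exactly? Do two chains offer the same deadlines?

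Our results are the following.

- For pLTL$_\Diamond$, optimal valuations are at most doubly exponential in the input size for the thresholds $>0$ and $=1$. They are at most triply exponential for the thresholds $\ge p$ and $>p$. Both growth rates occur, for the entries as well as for the number of optimal valuations (Theorems 1, 5 and 6). In particular, the singly exponential hypercube searched in [5] need not contain $\min V_{>0}(\varphi)$.
- For pLTL(F,X), both decision problems are EXPSPACE-complete when the number of variables is part of the input (Theorem 3). The same holds for pLTL$_\Diamond$ on absorbing chains. For pLTL$_\Diamond$ on arbitrary chains they are EXPSPACE-hard and in 2EXPSPACE, and we do not close this gap.
- For a fixed pLTL(F,X)-formula with one variable, it is undecidable whether two chains have the same valuation sets at every threshold. For a fixed pLTL$_\Diamond$-formula, it is undecidable whether the expectation of the least sufficient deadline reaches a fixed rational (Theorem 4).

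The hardness results rest on one construction (Theorem 2). Monotone formulas cannot require that a delay *equals* $x$, and the undecidability proofs in [1,5] rely on such equalities. We recover equality by cancellation between probabilities. This yields a monotone formula whose probability is a geometric sequence, up to an affine change and a small perturbation that encodes the running time of a given machine.

*Related work.* For Kripke structures and formulas of one polarity, Alur et al. [1] construct a representation of the whole valuation set, at a cost doubly exponential in the number of parameters. Theorem 1(a) is a counterpart for MCs. Zimmermann [17] gives doubly exponential bounds on optimal values in pLTL games. Tible et al. [14] study almost-sure model checking of prompt formulas. Quantiles of accumulated costs are treated in [11,15]. Chatterjee et al. [6] prove undecidability of distribution and expectation questions for a class of nested weighted automata, in which the almost-sure question is already undecidable. We know of no earlier bounds on optimal valuations at quantitative thresholds for pLTL(F,X) or pLTL$_\Diamond$.

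Several of our tools are known. Fixing the coordinates of an upward-closed set one at a time goes back to Valk and Jantzen [16]. We use the alternating colours of Kupferman et al. [12], and the analysis of MCs by unambiguous automata [4,8]. Storing counters in the phases of parametric clocks follows Alur et al. [2]. The repeated squaring in Theorem 6 is inspired by the long non-dominating sequences of Czerwiński et al. [9].

*Organization of the paper.* Section 2 fixes notation and treats formulas without variables. Section 3 gives a general bound on optimal valuations. Sections 4 and 5 deal with pLTL(F,X) and pLTL$_\Diamond$, and Section 6 concludes. Two technical proofs are in the appendix.

## 2 Preliminaries

*Parametric LTL.* Let $a$ range over propositions, $x$ over variables and $c$ over $\mathbb N$. The fragment pLTL$_\Diamond$ is given by

$$\varphi ::= \mathrm{true}\mid\mathrm{false}\mid a\mid\neg a\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\bigcirc\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf R\,\varphi\mid\Diamond_{\le x}\varphi\mid\Diamond_{\le c}\varphi\mid\Box_{\le c}\varphi .$$

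Here $\Diamond_{\le c}\varphi$ and $\Box_{\le c}\varphi$ hold at position $i$ if $\varphi$ holds at some, respectively every, position in $[i,i+c]$. We write $\Diamond\varphi$ for $\mathrm{true}\,\mathsf U\,\varphi$ and $\Box\varphi$ for $\mathrm{false}\,\mathsf R\,\varphi$. The fragment pLTL(F,X) has only literals, $\wedge$, $\vee$, $\bigcirc$, $\Diamond$, $\Diamond_{\le x}$ and $\Diamond_{\le c}$. A variable may occur several times.

The size $|\varphi|$ is the number of distinct subformulas plus the number of bits of their constants. The *weight* of $\varphi$ is $W(\varphi)=2^h\prod(c+2)$. Here $h$ is the number of distinct subformulas, and the product ranges over the subformulas $\Diamond_{\le c}\chi$ and $\Box_{\le c}\chi$.

A valuation $v$ maps variables to $\mathbb N$, and $v(\varphi)$ is the result of substituting these values. We use the same notation for partial valuations. The formula $\varphi[n]$ arises by giving every variable the value $n$, and $\varphi[\infty]$ by replacing every $\Diamond_{\le x}$ with $\Diamond$. The logic is *monotone*: if $v\le v'$ componentwise, then $v(\varphi)$ implies $v'(\varphi)$, which implies $\varphi[\infty]$.

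*Markov chains.* An MC $M=(S,\mathbf P,s_0,L)$ has $m$ states, and rational transition probabilities written in binary. Let $D\ge2$ be their least common denominator, or $2$ if they are all integers. We write $\Pr_s$ for the measure on paths from $s$, and $\Pr$ for $\Pr_{s_0}$. Almost every path enters a bottom strongly connected component (BSCC), and then traverses each finite path of that BSCC infinitely often [3, Ch. 10]. The chain is *absorbing* if all its BSCCs are singletons. A finite path *forces* a property if almost all its infinite extensions have it.

**Proposition 1.** Let $\theta\in$ pLTL$_\Diamond$ have no variables, let $W=W(\theta)$, and let $s\in S$.

(a) If $\Pr_s(\theta)>0$, then some path from $s$ with at most $2mW^3$ steps forces $\theta$. The same holds for $\neg\theta$.

(b) $\Pr_s(\theta)$ is rational, with denominator at most $(2DW)^{mW}$.

(c) $\Pr_s(\theta)$ can be compared with a given rational in polynomial space.

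*Proof.* See Appendix A. ∎

*Valuation sets.* Let $p\in[0,1]$ be a rational of bit length $\|p\|$. As in [5], put

$$V^M_{\prec p}(\varphi)=\{\,v\mid\Pr(M\models v(\varphi))\prec p\,\}.$$

We omit $M$ when it is clear. The sets $V_{\ge p}(\varphi)$ and $V_{>p}(\varphi)$ are upward closed, and their minimal elements are called *optimal*. We study two problems.

- *Exactness:* given $M,\varphi,p$, is $V_{=p}(\varphi)\neq\emptyset$?
- *Comparison*, for $\succ\,\in\{\ge,>\}$: given $M,M',\varphi,p$, is $V^M_{\succ p}(\varphi)=V^{M'}_{\succ p}(\varphi)$?

*Remark 1.* If $v\in V_{=p}(\varphi)$, then every minimal element of $V_{\ge p}(\varphi)$ below $v$ also lies in $V_{=p}(\varphi)$. Moreover, two upward-closed sets are equal if they agree on a cube containing the minimal elements of both. Suppose that $N$ bounds the entries of all optimal valuations involved. Then both problems can be solved by enumerating the cube of side $N$. By Proposition 1(c), this takes space polynomial in the input size and $\log N$.

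All constants hidden in $O(\cdot)$ are absolute.

## 3 Bounding Optimal Valuations

In this section we fix some of the variables and determine how large the others must be. We begin with formulas without $\mathsf R$.

For such a formula $\psi$, let $\ell(\psi)$ be the least $\ell$ with the following property. Whenever $s$ lies in a BSCC and $\chi$ is a subformula of $\psi$ with $\Pr_s(\chi[\infty])>0$, some path from $s$ with at most $\ell$ steps forces $\chi[\infty]$. This number exists by Proposition 1(a).

**Proposition 2.** There is an absolute constant $C$ such that the following holds for every $\mathsf R$-free formula $\psi$ with $h$ subformulas, every state $s$, and every $n\ge(mW(\psi))^C$.

(a) If $\Pr_s(\psi[\infty])>0$, then $\Pr_s(\psi[n])>0$.

(b) If $\Pr_s(\psi[n'])=\Pr_s(\psi[\infty])$ for some $n'\in\mathbb N$, then $\Pr_s(\psi[n])=\Pr_s(\psi[\infty])$.

(c) With $r=(h+2)(m+\ell(\psi))$,
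$$\Pr\nolimits_s(\psi[\infty])-\Pr\nolimits_s(\psi[n])\le(hn+1)(1-D^{-r})^{\lfloor n/r\rfloor}.$$

*Proof.* See Appendix B. ∎

Next we remove the release operator. For $\varphi\in$ pLTL$_\Diamond$, obtain $\hat\varphi$ by replacing each subformula $\chi_1\,\mathsf R\,\chi_2$ with

$$\chi_2\,\mathsf U\,(\chi_2\wedge(\chi_1\vee g)),$$

using a fresh proposition $g$ for each. Then $|\hat\varphi|\le4|\varphi|$. Let $k_x$ be the number of subformulas of $\varphi$ of the form $\Diamond_{\le x}\chi$. For a partial valuation $u$, put

$$K_u=m\,2^{|\varphi|}\prod_{x\in\operatorname{dom}u}(u(x)+2)^{k_x}.$$

Every subformula $\psi$ of $u(\hat\varphi)$ satisfies $mW(\psi)\le K_u^{O(1)}$. Hence there is a number $n_u=K_u^{O(1)}$ such that Proposition 2 applies to all these subformulas whenever $n\ge n_u$.

**Proposition 3.** For each partial valuation $u$, the fresh propositions can be interpreted in $M$ so that, for all finite $n\ge n_u$, the formulas $u(\varphi)[n]$ and $u(\hat\varphi)[n]$ are almost surely equivalent from every state.

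*Proof.* We use structural induction. Almost-sure equivalence from every state gives almost-sure equivalence at every position, so only the case $\chi_1\,\mathsf R\,\chi_2$ needs an argument.

Let $\psi=u(\hat\chi_2)$. Let $g$ label the BSCCs in which $\Pr_s(\psi[n_u])=1$ for all states $s$, and let $n\ge n_u$. From a state labelled $g$, the formula $\Box\psi[n]$ holds almost surely. Any other BSCC has a state with $\Pr_s(\psi[n_u])<1$, and thus with $\Pr_s(\psi[n])<1$ by Proposition 2(b). By Proposition 1(a), some finite path of that BSCC forces $\neg\psi[n]$. Almost every path entering the BSCC traverses it.

So $\Box\psi[n]$ is almost surely equivalent to $\psi[n]\,\mathsf U\,(\psi[n]\wedge g)$. The claim follows from $\chi_1\,\mathsf R\,\chi_2\equiv(\chi_2\,\mathsf U\,(\chi_2\wedge\chi_1))\vee\Box\chi_2$. ∎

From now on, $u(\hat\varphi)$ is evaluated with this labelling.

**Theorem 1.** Let $\varphi\in$ pLTL$_\Diamond$.

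(a) The minimal elements of $V_{>0}(\varphi)$ and $V_{=1}(\varphi)$ have entries at most $(2m)^{2^{O(|\varphi|)}}$.

(b) Suppose that $\ell(u(\hat\varphi))\le\lambda$ for every partial valuation $u$. Then the minimal elements of $V_{\ge p}(\varphi)$ and $V_{>p}(\varphi)$ have entries at most $(\|p\|\,D^{m+\lambda})^{2^{O(|\varphi|)}}$.

*Proof.* Let $V$ be the set in question. In case (a) put $A=1$. In case (b) put $A=\|p\|D^{2r}$ with $r=(4|\varphi|+2)(m+\lambda)$. We first show that, for an absolute integer constant $C'\ge1$:

> If a partial valuation $u$ extends to an element of $V$, then its extension by the constant value $(AK_u)^{C'}$ lies in $V$.

Let $\psi=u(\hat\varphi)$ and $q=\Pr(\psi[\infty])$. By monotonicity and Proposition 3, $\Pr(\psi[n])$ meets the threshold for all large $n$. In case (a), the claim now follows from Propositions 2(a,b) and 3.

In case (b) we have $q\ge p$. If $q=p$, then $q$ is attained at a finite $n$, and Proposition 2(b) applies. If $q>p$, then Proposition 1(b) gives $q-p\ge2^{-(AK_u)^{O(1)}}$. Since $rD^r\le A$, Proposition 2(c) gives
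$$q-\Pr(\psi[n])\le(4|\varphi|n+1)\exp(1-n/A)\qquad(n\ge n_u).$$
This is less than $q-p$ for $n=(AK_u)^{C'}$ and $C'$ large enough. The claim follows.

Now let $v$ be minimal in $V$, and order the variables so that $v(x_1)\le\dots\le v(x_d)$. Let $u_j$ be the restriction of $v$ to the first $j$ variables, and put $Z_j=AK_{u_j}\ge2$. If $v(x_{j+1})>Z_j^{C'}$, the claim yields an element of $V$ strictly below $v$. Hence $v(x_{j+1})\le Z_j^{C'}$, and therefore
$$Z_{j+1}\le Z_j^{\,1+(C'+1)k_{x_{j+1}}}.$$
As $\sum_xk_x\le|\varphi|$, we get $Z_d\le Z_0^{\exp((C'+1)|\varphi|)}$, where $Z_0=Am2^{|\varphi|}$. All entries of $v$ are at most $Z_d$. ∎

## 4 The Fragment pLTL(F,X)

For this fragment, the number $\lambda$ is easy to bound.

**Proposition 4.** For $\varphi\in$ pLTL(F,X), the minimal elements of $V_{\ge p}(\varphi)$ and $V_{>p}(\varphi)$ have entries at most $(\|p\|D^m)^{2^{O(|\varphi|)}}$.

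*Proof.* Here $\hat\varphi=\varphi$. Suppose that a path satisfies $u(\chi)[\infty]$ for a subformula $\chi$. This is witnessed by at most one position for each node of the syntax tree, so by at most $2^{|\varphi|}$ positions. Replace the segment between any two consecutive witness positions by a shortest non-empty path with the same endpoints. This preserves the states at these positions, their order and their adjacency, and it increases no distance. The resulting path has at most $m2^{|\varphi|}$ steps and forces the formula. Now apply Theorem 1(b) with $\lambda=m2^{|\varphi|}$. ∎

*Timer machines.* For the lower bounds we use deterministic finite-state machines with finitely many timers. In each of the steps $0,1,2,\dots$, the machine sees which timers expire. Depending on this and on its state, it starts some timers that are not running, and changes state. A timer may be restarted in the step in which it expires. Initially no timer is running. The machine halts as soon as it is in its halting state with no timer running.

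On input $n\in\mathbb N$, a timer started in step $i$ expires in step $i+n+1$. The *running time* $T(n)\in\mathbb N\cup\{\infty\}$ is the number of steps performed.

Counter machines are deterministic, start with all counters zero, and never decrement a zero counter.

**Proposition 5.**

(a) Some machine with two timers has $T(n)=(n+1)(n+2)+1$.

(b) From a three-counter machine $\mathcal C$, one can construct in polynomial time a machine with four timers and $T(n)>n$, with the following properties. If $\mathcal C$ does not halt, then $T(n)=\infty$ for all $n$. If $\mathcal C$ halts and its counters stay below $n$, then $T(n)<\infty$.

*Proof.* (a) Start timer 0 in step 0 and timer 1 in step 1. Restart timer 0 when it expires, and timer 1 one step after it expires. The timers then expire at the positive multiples of $n+1$ and $n+2$, respectively. Halt when they first expire together.

(b) Start all four timers in step 0. Each expiry of timer 0 begins a *round*, and timer 0 is restarted one step later. A round thus has $n+2$ steps. Counter $j\in\{1,2,3\}$ has value $c$ if timer $j$ expires $c$ steps after the round begins.

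At the beginning of a round, the machine sees which counters are zero and selects the next transition of $\mathcal C$. To change counter $j$ by $\delta\in\{-1,0,1\}$, it restarts timer $j$ exactly $\delta+1$ steps after its expiry. The timer then expires $c+\delta$ steps into the next round.

If a round begins while a restart is still pending, the machine enters a non-halting sink. This cannot happen while the counters stay below $n$. Unless it happens, the simulation is faithful. When $\mathcal C$ halts, the machine enters its halting state and lets the timers run out. ∎

*Mixtures.* Given chains $M_i$, formulas $\varphi_i$ and rational weights $w_i$ summing to one, take the disjoint union of the chains. Label the states of $M_i$ with a fresh proposition $e_i$, and add an initial state that enters $M_i$ with probability $w_i$. Under any valuation $v$, the formula $\bigvee_i\bigcirc(e_i\wedge\varphi_i)$ then has probability $\sum_iw_i\Pr(M_i\models v(\varphi_i))$. This *mixture* stays within pLTL(F,X) and preserves absorption. It also allows the $M_i$ to have initial distributions.

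The next theorem places the running time of a timer machine inside the probability of a monotone formula.

**Theorem 2.** Let $k\ge4$ and $\gamma=4^{-k}$, with $\gamma^\infty=0$. There are a pLTL(F,X)-formula $\vartheta_k$ with one variable and rationals $a_k,b_k>0$ with the following property. For every machine with at most $k$ timers and running time $T$, and every $\varepsilon\in\{-1,0,1\}$, there is an absorbing MC $M$ such that

$$\Pr(M\models\vartheta_k[n])=a_k-b_k\left(\gamma^{\,n}-\varepsilon\,\gamma^{(k+1)T(n)}\right)\qquad\text{for all }n\in\mathbb N .$$

All these objects are computable in time polynomial in $2^k$ and the size of the machine.

*Proof.* The proof has four steps. (1) We encode runs as words. (2) We generate words at random. (3) We isolate the correctly timed run by a signed sum. (4) We express this sum by probabilities of monotone formulas with positive coefficients.

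**(1) Protocols.** Encode a step by a frame of $2k$ letters. For $0\le j<k$, slot $j$ holds $t_j$ if timer $j$ expires, and slot $k+j$ holds $r_j$ if timer $j$ is started. All other slots hold a blank.

A *protocol* is the encoding of a halting run in which each started timer may expire in an arbitrary later step. Protocols are recognized by a deterministic finite automaton of size polynomial in $2^k$ and the size of the machine. It stores the machine state, the current slot, and the sets of running and of just expired timers.

In a protocol, each $r_j$ is followed by a matching $t_j$. If they lie in frames $i$ and $i'$, their distance is $2k(i'-i)-k$. This equals
$$\Delta_0=2kn+k$$
exactly when $i'=i+n+1$. So a protocol in which all these distances equal $\Delta_0$ exists iff $T(n)<\infty$. It is then unique and has length $2kT(n)$.

**(2) A random word.** Put $\eta=2^{-(k+1)}$ and $\beta=\frac12-\eta$. Draw letters independently until the letter $\mathit{end}$ appears, with these probabilities:

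- the blank and each of $t_j,r_j,r_j'$ $(0\le j<k)$ have probability $\eta$;
- $\mathit{end}$ has probability $\beta$;
- a junk letter has the remaining probability $\frac12-3k\eta\ge0$.

Each letter is treated as a proposition. After $\mathit{end}$, the chain moves to one of two absorbing states. One is labelled $\mathit{flag}$ and the other is unlabelled. Step (3) specifies the choice between them.

Call an occurrence of $r_j$ or $r_j'$ a *request*. Its *delay* $\Delta$ is the distance to the next $t_j$ or $\mathit{end}$. Since $\eta+\beta=\frac12$, a delay exceeds $i$ with probability $2^{-i}$. Let

$$\alpha=\bigvee_{j<k}\Big(\big(r_j\wedge\Diamond_{\le2kx+k-1}(t_j\vee\mathit{end})\big)\vee\big(r_j'\wedge\Diamond_{\le2kx+k}(t_j\vee\mathit{end})\big)\Big).$$

Here $\Diamond_{\le2kx+c}$ abbreviates $2k$ nested operators $\Diamond_{\le x}$ followed by $\Diamond_{\le c}$. Fix $x=n$ and put $\kappa=3k\eta2^{-k}$. Then

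$$\Pr(\alpha)=k\eta\,(1-2^{-\Delta_0+1})+k\eta\,(1-2^{-\Delta_0})=2k\eta-\kappa\gamma^n.\tag{1}$$

**(3) A signed sum.** Let $w$ be the word before $\mathit{end}$. If erasing the primes in $w$ gives a protocol, let $\operatorname{sg}(w)$ be $+1$ or $-1$ according to whether the number of primes is even or odd. Otherwise let $\operatorname{sg}(w)=0$.

The event $\Box\neg\alpha$ says that all unprimed requests have $\Delta\ge\Delta_0$ and all primed requests have $\Delta\ge\Delta_0+1$. All primed variants of one protocol have the same probability and the same delays. Summing $\operatorname{sg}(w)\,\mathbf 1_{\Box\neg\alpha}$ over these variants gives

$$\prod_{\text{requests}}\big(\mathbf 1_{\Delta\ge\Delta_0}-\mathbf 1_{\Delta\ge\Delta_0+1}\big)=\prod_{\text{requests}}\mathbf 1_{\Delta=\Delta_0}.$$

By step (1), it follows that
$$\mathbb E\big[\operatorname{sg}(w)\,\mathbf 1_{\Box\neg\alpha}\big]=\beta\,\eta^{2kT(n)}=\beta\,\gamma^{(k+1)T(n)}.$$

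The chain stores the state of the protocol automaton and the parity of the number of primes. After $\mathit{end}$, it moves to $\mathit{flag}$ with probability $\frac12\big(1+\varepsilon\kappa\beta^{-2}\operatorname{sg}(w)\big)$. This is a probability, because $\kappa\le\frac1{32}<\beta^2$. Splitting according to whether $\Diamond\alpha$ holds gives

$$\Pr(\Diamond(\alpha\vee\mathit{flag}))=\tfrac12+\tfrac12\Pr(\Diamond\alpha)+\frac{\varepsilon\kappa}{2\beta}\,\gamma^{(k+1)T(n)}.\tag{2}$$

**(4) Cancelling $\Pr(\Diamond\alpha)$.** The letters are independent, so $\Pr(\bigcirc\Diamond\alpha)=(1-\beta)\Pr(\Diamond\alpha)$. As $\Diamond\alpha\equiv\alpha\vee\bigcirc\Diamond\alpha$, inclusion–exclusion gives

$$\Pr(\alpha\wedge\bigcirc\Diamond\alpha)=\Pr(\alpha)-\beta\Pr(\Diamond\alpha).\tag{3}$$

Adding $2\beta$ times equation (2) to equation (3), and using equation (1), we get

$$2\beta\Pr(\Diamond(\alpha\vee\mathit{flag}))+\Pr(\alpha\wedge\bigcirc\Diamond\alpha)=\beta+2k\eta-\kappa\left(\gamma^n-\varepsilon\gamma^{(k+1)T(n)}\right).$$

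After division by $1+2\beta$, the left side is the probability of a mixture of two pLTL(F,X)-formulas that depend only on $k$. This mixture defines $M$ and $\vartheta_k$. ∎

With several variables, the perturbation in one copy of this construction can cancel the geometric term of the next copy.

**Theorem 3.** For pLTL(F,X), Exactness and both versions of Comparison are EXPSPACE-complete. Hardness holds for absorbing chains and $p=\frac12$.

*Proof.* Membership follows from Proposition 4 and Remark 1.

For hardness we use the following problem. Given $d\ge2$ in unary and a three-counter machine $\mathcal C$ whose counters stay below $2^{2^{d-1}}$, does $\mathcal C$ halt? This is EXPSPACE-hard, since three counters bounded by $2^{O(s)}$ simulate a Turing machine with space $s$ [10,13].

Let $k\ge4$ be least with $4^k>d+1$. Let $T$ be the running time obtained from $\mathcal C$ in Proposition 5(b). Let $F$ be $k+1$ times the running time in Proposition 5(a), so that $F(n)>n^2\ge n$.

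Take the uniform mixture of $d$ instances of Theorem 2, with variables $x_1,\dots,x_d$. The first $d-1$ use the machine of Proposition 5(a) with sign $1$. The last uses the machine for $\mathcal C$ with sign $\varepsilon$. With $v_i=v(x_i)$, the mixture has probability $a_k-\frac{b_k}dG_\varepsilon(v)$, where

$$G_\varepsilon(v)=\sum_{i=1}^d\gamma^{v_i}-\sum_{i=1}^{d-1}\gamma^{F(v_i)}-\varepsilon\,\gamma^{(k+1)T(v_d)}.$$

Let $v^*=(2,F(2),\dots,F^{d-1}(2))$. Then $G_0(v^*)=\gamma^2$ and $v_d^*\ge2^{2^{d-1}}$. In particular, $p_0=a_k-\frac{b_k}d\gamma^2$ lies in $[0,1]$. Mix once more, with equal weights, with an instance of constant probability $1-p_0$. We obtain one formula $\varphi$ and three chains $M_\varepsilon$, all in polynomial time, such that

$$\Pr(M_\varepsilon\models v(\varphi))=\tfrac12+\tfrac{b_k}{2d}\big(\gamma^2-G_\varepsilon(v)\big).$$

We claim that $G_1(v)=\gamma^2$ implies $T(v_d)=\infty$ and $v_d=v_d^*$. The equation reads

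$$\sum_{i=1}^d\gamma^{v_i}=\gamma^2+\sum_{i=1}^{d-1}\gamma^{F(v_i)}+\gamma^{(k+1)T(v_d)}.$$

Each side has fewer than $4^k$ terms. By uniqueness of finite expansions in base $4^k$, the two multisets of finite exponents coincide. Counting terms gives $T(v_d)=\infty$.

Hence there is a bijection $\nu:\{0,\dots,d-1\}\to\{1,\dots,d\}$ with $v_{\nu(0)}=2$ and $v_{\nu(i)}=F(v_i)$ for $i\ge1$. It has no cycle, because $F(n)>n$. So the sequence $0,\nu(0),\nu^2(0),\dots$ visits all indices and ends in $d$. This gives $v_d=F^{d-1}(2)$, as claimed.

If $\mathcal C$ does not halt, then $G_{-1}=G_0=G_1$. The three chains then have the same valuation sets, and $v^*\in V^{M_1}_{=1/2}(\varphi)$.

If $\mathcal C$ halts, then $T(v_d^*)<\infty$, so $V^{M_1}_{=1/2}(\varphi)=\emptyset$ by the claim. Moreover, the probabilities at $v^*$ in $M_{-1}$, $M_0$ and $M_1$ are below, equal to, and above $\frac12$, respectively. Thus $V_{\ge1/2}(\varphi)$ differs between $M_{-1}$ and $M_0$, and $V_{>1/2}(\varphi)$ differs between $M_0$ and $M_1$.

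The theorem follows, since EXPSPACE is closed under complement. ∎

The same argument shows that $G_0(v)=\gamma^2$ implies $v_d=v_d^*$. Every minimal element of $V^{M_0}_{\ge1/2}(\varphi)$ below $v^*$ therefore has an entry of at least $2^{2^{d-1}}$. For a fixed $\mathcal C$, the instance has size polynomial in $d$. So the doubly exponential growth in Proposition 4 is unavoidable.

If the threshold is not fixed, one variable suffices for undecidability.

**Theorem 4.**

(a) Given absorbing MCs $M$ and $M'$, it is undecidable whether $V^M_{\ge p}(\vartheta_4)=V^{M'}_{\ge p}(\vartheta_4)$ for all $p$.

(b) There are a fixed pLTL$_\Diamond$-formula $\vartheta$ with one variable and a fixed rational $q$ with the following properties. The least sufficient deadline $Z(\pi)=\min\{n\mid\pi\models\vartheta[n]\}$ is finite on every path. Given an absorbing MC, it is undecidable whether $\mathbb E[Z]\ge q$.

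*Proof.* Let $\mathcal C$ be any three-counter machine, and let $T$ be as in Proposition 5(b). Then $T$ is everywhere infinite iff $\mathcal C$ does not halt, which is undecidable [13]. Let $M$ and $M'$ be the chains of Theorem 2 for $k=4$, with $\varepsilon=1$ and $\varepsilon=0$, respectively.

(a) The valuation sets agree for all $p$ iff the probabilities agree for all $n$. This holds iff $T$ is everywhere infinite.

(b) Let $\vartheta=\vartheta_4\vee\neg\vartheta_4[\infty]$, with the negation pushed inwards. A path satisfying $\vartheta_4[\infty]$ has finitely many witness positions, so it satisfies some $\vartheta_4[n]$. Hence $Z$ is finite.

Since $T(n)>n$, letting $n\to\infty$ gives $\Pr(M\models\vartheta_4[\infty])=a_4$. Thus $\Pr(Z>n)=b_4(\gamma^n-\gamma^{5T(n)})$ in $M$, and
$$\mathbb E[Z]=\frac{b_4}{1-\gamma}-b_4\sum_{n\ge0}\gamma^{5T(n)}.$$
Take $q=b_4/(1-\gamma)$. ∎

## 5 The Fragment pLTL$_\Diamond$

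With the until operator, a subformula can describe a very rare event inside a BSCC. Waiting for such an event costs one more exponential. The cost is paid only once, because the qualitative bound limits how rare the event can be.

**Theorem 5.** For $\varphi\in$ pLTL$_\Diamond$, the minimal elements of $V_{\ge p}(\varphi)$ and $V_{>p}(\varphi)$ have entries at most

$$\|p\|^{2^{O(|\varphi|)}}\cdot D^{(2m)^{2^{O(|\varphi|)}}}.$$

If $M$ is absorbing, they have entries at most $(\|p\|D^m)^{2^{O(|\varphi|)}}$. Consequently, Exactness and Comparison for pLTL$_\Diamond$ are in 2EXPSPACE, and they are EXPSPACE-complete on absorbing chains.

*Proof.* We bound $\ell(u(\hat\varphi))$ independently of $u$ and apply Theorem 1(b). If $M$ is absorbing, only one path starts in each state of a BSCC, so $\lambda=0$ works.

In general, let $\chi$ be a subformula of $\hat\varphi$ with $\Pr_s(u(\chi)[\infty])>0$. Consider the chain with the labelling of Proposition 3 and initial state $s$. By Proposition 2(a), $u$ extends to an element of $V_{>0}(\chi)$. By Theorem 1(a), below this element there is some $w\in V_{>0}(\chi)$ with entries at most $(2m)^{2^{O(|\varphi|)}}$.

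Proposition 1(a) gives a path from $s$ that forces $w(\chi)$ and has at most
$$2mW(w(\chi))^3=(2m)^{2^{O(|\varphi|)}}$$
steps. By monotonicity, this path also forces $u(\chi)[\infty]$. So $\lambda=(2m)^{2^{O(|\varphi|)}}$ works.

The complexity statements follow from Remark 1 and Theorem 3. ∎

A cube of side $N$ has at most $(N+1)^{|\varphi|}$ points. The *number* of optimal valuations therefore obeys bounds of the same form as their entries. We now show that Theorems 1(a) and 5 give the right number of exponentials for both quantities.

**Theorem 6.** For each $d\ge1$ there is an MC with $O(d)$ states and transition probabilities in $\{0,\frac12,1\}$, together with pLTL$_\Diamond$-formulas $\varphi_1,\varphi_2,\varphi_3$ of size $O(d)$, such that:

(a) Each of $V_{>0}(\varphi_1)$ and $V_{=1}(\varphi_2)$ has at least $2^{2^d}$ minimal elements, one of which has an entry of at least $2^{2^d}$.

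(b) Each of $V_{\ge1/2}(\varphi_3)$ and $V_{>1/2}(\varphi_3)$ has at least $2^{2^{2^d}}$ minimal elements, one of which has an entry of at least $2^{2^{2^d}}$.

*Proof.* We first work with random words over the propositions $t_0,\dots,t_d,q_0,\dots,q_{d-1}$, in which every proposition at every position is an independent fair coin. The last step reduces the size of the chain.

**(1) A formula with only long witnesses.** Let $I$ be the conjunction of $t_0\to\bigcirc\neg t_0$ and, for all $i<d$, the formulas

$$t_{i+1}\to t_i\wedge q_i,\qquad(\bigcirc t_{i+1})\to q_i,\qquad q_i\to\bigcirc(\neg q_i\,\mathsf U\,t_i),\qquad q_i\to\bigcirc\Diamond_{\le x_i}q_i .$$

These belong to pLTL$_\Diamond$ once the implications are expanded. Let
$$\psi=t_d\wedge I\wedge\bigcirc\big(I\,\mathsf U\,(I\wedge t_d)\big).$$
Put $P_i=2^{2^i}$ and $v(x_i)=P_i$.

We first show $\Pr(v(\psi))>0$. Place $t_i$ at the multiples of $P_i$. Place $q_i$ at the positions congruent to $j(P_i+1)$ modulo $P_i^2$, for $0\le j<P_i$. This word satisfies $v(I)$ everywhere, and so it satisfies $v(\psi)$. As $\psi$ is $\mathsf R$-free, a finite prefix of the word forces $v(\psi)$.

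Now take any word satisfying $v(\psi)$, and let $f$ be its first positive position with $t_d$. Then $v(I)$ holds throughout $[0,f]$. We show by induction on $i$ that distinct $t_i$-positions in $[0,f]$ are at least $P_i$ apart. For $i=0$, this is the first conjunct of $I$.

Let $a<b$ be $t_{i+1}$-positions in $[0,f]$. Both carry $t_i$, and $q_i$ holds at $a$ and at $b-1$. Let $a=c_0<\dots<c_h=b-1$ be the $q_i$-positions in $[a,b)$. Consecutive ones are at most $P_i+1$ apart, and each interval $(c_{j-1},c_j]$ contains a $t_i$-position. By the induction hypothesis,
$$(h+1)P_i\ \le\ b-a\ \le\ h(P_i+1)+1.$$
This gives $h+1\ge P_i$, and therefore $b-a\ge P_i^2=P_{i+1}$.

In particular, $f\ge P_d$. So $v(\psi)$ prescribes $t_d$, $t_{d-1}$ and $q_{d-1}$ at position 0, and $\neg t_d$ at positions $1,\dots,P_d-1$. Hence
$$0<\Pr(v(\psi))\le2^{-P_d-2}.$$

**(2) Large entries.** Let
$$\varphi_1=\psi\wedge\Diamond_{\le y}\bigcirc t_d,\qquad\varphi_2=\Diamond\varphi_1,\qquad\varphi_3=\Diamond_{\le y}\psi .$$
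Every finite word occurs almost surely, so $V_{=1}(\varphi_2)=V_{>0}(\varphi_1)$. For the same reason, all four sets in the theorem contain $(v,y)$ when $y$ is large.

In any of these sets, choose a minimal element $(v',y_0)$ with $v'\le v$. Then $(v,y_0)$ also lies in the set. For $\varphi_1$ and $\varphi_2$, step (1) gives $y_0\ge P_d-1$. For $\varphi_3$, the union bound gives $(y_0+1)2^{-P_d-2}\ge\frac12$, so $y_0\ge2^{P_d}$.

**(3) Many minimal elements.** Replace $\Diamond_{\le y}$ by $\Diamond_{\le y}\Diamond_{\le z}$, which is equivalent to $\Diamond_{\le y+z}$. Then all valuations $(v',j,y_0-j)$ with $0\le j\le y_0$ are minimal.

**(4) A small chain.** Take an initial state labelled $\#$, followed by one layer for each of the $2d+1$ propositions. The layer for $a$ has two states, one labelled $a$ and one unlabelled, and each is entered with probability $\frac12$. The last layer returns to the initial state. One round trip has $2d+2$ steps and produces one random letter.

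Translate formulas recursively, keeping $\wedge$ and $\vee$:

$$\begin{aligned}
a&\mapsto\bigcirc(\neg\#\,\mathsf U\,a), &\neg a&\mapsto\bigcirc(\neg a\,\mathsf U\,\#),\\
\bigcirc\chi&\mapsto\bigcirc(\neg\#\,\mathsf U\,(\#\wedge\chi)), &\chi_1\,\mathsf U\,\chi_2&\mapsto(\neg\#\vee\chi_1)\,\mathsf U\,(\#\wedge\chi_2),\\
\Diamond_{\le x}\chi&\mapsto\Diamond_{\le x}(\#\wedge\chi).
\end{aligned}$$

The size grows by a constant factor. The translated formula has the same probability under a valuation $w$ as the original has under $\lfloor w/(2d+2)\rfloor$. So the minimal elements are multiplied by $2d+2$, and the stated bounds follow. ∎

*Remark 2.* Section 6 of [5] states that $\min V_{>0}(\varphi)$ can be found in polynomial space, by bisection in a cube of side $m|\varphi|2^{|\varphi|}$. Theorem 6(a) shows that this cube is too small: a single minimal element can need exponentially many bits. This does not contradict the emptiness criterion of [5], which concerns one valuation on the diagonal. Lowering some variables to their least feasible values can force others far outside the cube.

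## 6 Concluding Remarks

For pLTL$_\Diamond$, the representation of a valuation set by its minimal elements has doubly exponential worst-case size at qualitative thresholds, and triply exponential worst-case size at rational ones. Already for pLTL(F,X), probabilities encode computations. As a result, Exactness and Comparison are EXPSPACE-complete for that fragment, and comparison at all thresholds is undecidable.

Two questions remain open. The first is the precise complexity of Exactness and Comparison for pLTL$_\Diamond$ on arbitrary chains, which lies between EXPSPACE and 2EXPSPACE. The second is whether the hardness results extend to conjunctions of parametric Büchi properties $\Box\Diamond_{\le x_i}a_i$. The cancellation in Theorem 2 uses both conjunction and disjunction.

## Appendix A. Proof of Proposition 1

The *type* of an infinite word with respect to $\theta$ records:

- the truth value of each subformula at position 0;
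- for each subformula $\Diamond_{\le c}\chi$, the first position satisfying $\chi$, capped at $c+1$;
- for each subformula $\Box_{\le c}\chi$, the first position violating $\chi$, capped at $c+1$.

There are at most $W$ types. By the usual expansion laws, the type of $aw$ depends only on the letter $a$ and the type $\tau$ of $w$. We denote it by $a\cdot\tau$.

Let $T_s$ be the set of types of positive probability from $s$. A finite path from $s$ to $t$ induces a map $T_t\to T_s$. Call the path *decisive* if this map is constant. It then forces the type that is its value. Every path containing a decisive path is decisive.

Almost every infinite path has a decisive prefix. Indeed, the words of each type form an $\omega$-regular language. The product of $M$ with deterministic Rabin automata for these languages almost surely reaches a BSCC. From then on, acceptance by each automaton has probability 0 or 1.

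**(a)** Let $B$ be a BSCC of $M$. Decisive paths exist in $B$, and they can be extended to end in any $t\in B$. So any two types in $T_t$ are merged by some path in $B$ that ends in $t$. Removing repeated triples (state, type, type) shortens this path to at most $mW^2$ steps. Prepending such paths one after another shrinks the image of the induced map to a single type. This gives a decisive path $\sigma_B$ in $B$ with at most $mW^3$ steps. Let $\tau_B$ be its value.

Now let $\tau\in T_s$. Some decisive path from $s$ has value $\tau$. Extend it to the first state of some $\sigma_B$. The extended path maps $\tau_B$ to $\tau$. Removing repeated pairs (state, type) preserves this property and leaves at most $mW$ steps. Followed by $\sigma_B$, this path forces $\tau$. It remains to choose a $\tau$ in which $\theta$ has the required truth value.

**(b)** For $\tau\in T_s$, let $\mu(s,\tau)$ be the probability of type $\tau$ from $s$. These numbers satisfy

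$$\mu(s,\tau)=\sum_t\mathbf P(s,t)\sum_{\tau'\in T_t:\ L(s)\cdot\tau'=\tau}\mu(t,\tau'),\qquad\sum_{\tau\in T_s}\mu(s,\tau)=1.$$

The solution is unique. To see this, take the difference of two solutions and unfold the first equation $n$ times. Decisive paths contribute zero, by the second equation. The total probability of the other paths tends to zero as $n$ grows.

There are at most $mW$ unknowns. After multiplication by $D$, every row of coefficients is integral and has $\ell_1$-norm at most $2DW$. Cramer's rule, applied to a non-singular square subsystem, gives a common denominator of at most $(2DW)^{mW}$.

**(c)** Build an automaton whose states are the $W$ tuples of truth values and capped positions. It has a transition from $\tau$ to $\tau'$ on $s\in S$ iff $\tau=L(s)\cdot\tau'$. Its initial states are those in which $\theta$ is true. For each subformula $\chi_1\,\mathsf U\,\chi_2$, require that infinitely often it is false or $\chi_2$ is true. For each subformula $\chi_1\,\mathsf R\,\chi_2$, require that infinitely often it is true or $\chi_2$ is false.

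By induction on subformulas, the only run on a word that meets these requirements is the sequence of types of its suffixes. The standard degeneralization therefore yields an unambiguous Büchi automaton for $\theta$. It has $2^{O(|\theta|)}$ states and can be generated in polynomial space.

By [4], the probability that an MC generates a word accepted by an unambiguous Büchi automaton is computable in NC, and hence in polylogarithmic space. Composing the two computations proves the claim. ∎

## Appendix B. Proof of Proposition 2

Put $K=mW(\psi)$, $\ell=\ell(\psi)$ and $r=(h+2)(m+\ell)$. By Proposition 1(a), $r=K^{O(1)}$. We impose finitely many lower bounds on $n$, each of size $K^{O(1)}$, and these determine $C$. The first is that $n\ge1$ and that $n$ is at least every constant in $\psi$.

Call a position *prompt* if, for every subformula $\chi$ of $\psi$, the formula $\Diamond\chi[\infty]$ implies $\Diamond_{\le n}\chi[\infty]$ at that position. We use two observations.

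**Observation 1.** *If the positions $i,\dots,i+hn$ are prompt, then $\chi[\infty]$ and $\chi[n]$ agree at $i$ for every subformula $\chi$.*

One implication is monotonicity. For the other, we show by induction on the height $j$ of $\chi$ that $\chi[\infty]$ implies $\chi[n]$ on $[i,i+(h-j)n]$. At a prompt position, the truth of each operator is witnessed by its arguments at most $n$ steps ahead. For an until or an eventuality, take the first position at which its goal holds. The induction hypothesis applies to all these witnesses.

For each BSCC $B$, choose a non-empty cycle $\rho_B$ in $B$ as follows. For every subformula $\chi$ such that $\chi[\infty]$ has positive probability from some state of $B$, the cycle contains a path forcing $\chi[\infty]$. At most $h(m+\ell)+m$ steps suffice. From every state of $M$, some path with at most $r$ steps therefore contains some $\rho_B$.

**Observation 2.** *Almost surely, a position $i$ is prompt whenever some $\rho_B$ occurs within $[i,i+n]$.*

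Indeed, for each $\chi$ one of two cases holds almost surely. Either $\chi[\infty]$ holds somewhere on that occurrence, or it fails at every position from that occurrence onwards.

**(a)** Take a path from $s$ of length $K^{O(1)}$ that forces $\psi[\infty]$, as given by Proposition 1(a). Extend it by at most $m$ steps to the start of some $\rho_B$, and then by $hn+1$ copies of $\rho_B$. Require $n$ to be at least the length of the first path plus $2r$. On almost all extensions, the positions $0,\dots,hn$ are then prompt by Observation 2. By Observation 1, the whole path forces $\psi[n]$.

**(c)** Divide a window of $n$ steps into $\lfloor n/r\rfloor$ segments of $r$ steps. Conditionally on the past, each segment contains some $\rho_B$ with probability at least $D^{-r}$. By Observation 2, a given position fails to be prompt with probability at most $(1-D^{-r})^{\lfloor n/r\rfloor}$. Observation 1 and a union bound over the positions $0,\dots,hn$ give the claim.

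**(b)** Let $E_j$ be the set of paths from $s$ satisfying $\psi[\infty]\wedge\neg\psi[j]$. Assume that $E_{n'}$ is a null set. We show that $E_n$ is a null set too.

We use alternating colours [12]. Let $e$ be a fresh proposition, and call a maximal interval on which $e$ is constant a *block*. Obtain $\chi^\circ$ from $\chi$ by recursively replacing each $\Diamond_{\le x}\chi'$ with
$$\big(e\,\mathsf U\,(\neg e\,\mathsf U\,\chi')\big)\vee\big(\neg e\,\mathsf U\,(e\,\mathsf U\,\chi')\big).$$
This formula asks for $\chi'$ no later than the second change of colour. Hence:

- $\chi^\circ$ always implies $\chi[\infty]$;
- $\chi[n']$ implies $\chi^\circ$ if all blocks have length at least $n'$.

Put $b=mW(\psi^\circ\wedge\psi[\infty])+1=K^{O(1)}$, and require $n\ge2b$.

Almost every $\pi\in E_n$ contains arbitrarily many consecutive copies of some $\rho_B$. By the two observations, there is then a position $i$ such that $\chi[\infty]$ and $\chi[n]$ agree on $[i,i+n]$ for all subformulas $\chi$. Colour $\pi$ with finitely many blocks of length $b$ that cover $[0,i+n]$, followed by one infinite block.

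We claim that $\chi^\circ$ implies $\chi[n]$ on $[0,i+n]$. On $[i,i+n]$, this holds because $\chi^\circ$ implies $\chi[\infty]$. For a position $j<i$ we use structural induction, in which the Boolean cases are immediate.

- The operator $\bigcirc$ and the operators with constant bounds look at most $n$ steps ahead.
- A replaced eventuality has its witness within $2b\le n$ steps.
- If $\chi_1^\circ\,\mathsf U\,\chi_2^\circ$ holds at $j$, there are two cases. Either its witness lies before $i$, or $\chi_1^\circ$ holds on $[j,i)$ and the until formula holds at $i$, where the claim is already known.

This proves the claim. The coloured path therefore satisfies $\psi[\infty]\wedge\neg\psi^\circ$.

By the choice of $b$, each finite block contains two positions with the same state and the same type with respect to $\psi^\circ\wedge\psi[\infty]$. Insert $n'$ further copies of the segment between them, working from the last finite block to the first. Types are determined backwards, so the type at position 0 does not change. The new path satisfies $\psi[\infty]\wedge\neg\psi^\circ$, and all its blocks have length at least $n'$. It thus belongs to $E_{n'}$.

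So almost every path in $E_n$ is sent into $E_{n'}$ by exchanging a finite prefix for another finite path with the same first and last state. There are countably many such exchanges, and under each of them the preimage of a null set is null. Hence $E_n$ is a null set. ∎
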